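# A TWO-LEVEL ALGORITHM THAT SOLVES RANDOM MULTI-STAGE LINEAR PROGRAMS IN O(log log m) CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract** Aonuma observed that a two-level algorithm needs remarkably few coordination cycles on small test problems. We prove that a variant of his algorithm behaves in this way on large random problems. In each cycle, every stage of $m$ rows submits its basic columns, the $\delta m$ nonbasic columns of smallest reduced cost and $\delta m$ randomly drawn columns, where $\delta>0$ is any constant. We assume a fixed number of stages, stage matrices with independent symmetric subgaussian entries and a sufficiently large but bounded ratio of columns to rows, random positive costs, and a normally perturbed right-hand side. The linking variables may describe arbitrary transfers of resources. From any initial allocation of moderate size, such as zero, an exact optimum is then reached in $O(\log\log m)$ cycles with high probability. For Borgwardt's unstructured model with normal columns and a bounded ratio of columns to rows that stays above two, the same bound holds from every feasible basis.

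## 1. Introduction.

Planning over several periods leads to linear programs of the form

$$
[P]:\qquad
\begin{aligned}
&\text{Minimize} && \sum_{i=1}^N c^i\cdot x^i+f\cdot y\\
&\text{s.t.} && A^ix^i+L^iy=b^i,\qquad x^i\ge 0\quad(i=1,\dots,N),\qquad y\ge0 .
\end{aligned}
\tag{1.1}
$$

Here $A^i$ is an $m\times n$ matrix and all costs are nonnegative. The linking variables $y$ only transfer resources among the stages, that is,

$$L^1+\cdots+L^N=0. \tag{1.2}$$

Inventories carried from one period to the next are the usual example. Some rows may contain no linking variable.

The methods of Beale [4] and Aonuma [2] avoid handling all of $[P]$ at once. In Aonuma's algorithm each stage submits a basis, a *coupling problem* optimizes over the submitted columns and $y$, and the stages use the resulting prices to revise their submissions. One solution of the coupling problem is a *cycle*. On 32 problems with eight to ten rows per stage, Aonuma found that a few cycles sufficed. He suggested that large problems would also be solved efficiently from a good initial value of $y$, but his theory gives only finite termination.

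We present an algorithm of this type whose coupling problem contains, besides $y$, only $m+2\lceil\delta m\rceil$ columns per stage. Under the probabilistic assumptions (A1)–(A4) of Section 3, in which $N$ is fixed and $n$ is proportional to $m$, it has the following properties with high probability.

(1) If the initial objective value is $O(m)$, a constant number of cycles reduces the number of negative reduced costs to a small multiple of $m$.

(2) From then on, the convergence is superlinear. A cycle that starts with $\varepsilon m$ negative reduced costs ends with fewer than $\varepsilon^{21/20}m$.

An exact optimum is therefore found in at most $C+21\ln\ln m$ cycles, where $C$ does not depend on $m$.

Optimizing over a working set of columns that is renewed by pricing is also known as sifting; see Bixby et al. [5]. For arbitrary programs with $m$ rows and $n$ columns, Clarkson's reweighting method [8] takes $O(m\log n)$ expected rounds with working sets of order $m^2$. The classical probabilistic analyses of the simplex method, such as those of Borgwardt [6], Adler and Megiddo [1], and Spielman and Teng [13], count single pivots along a parametric path and give polynomial bounds. We know of no earlier bound, even a polylogarithmic one, on the number of cycles of a pricing method whose working set is only slightly larger than a basis.

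Several of our tools come from elsewhere. Describing a basis by the dual constraints that it violates, and passing between such bases one constraint at a time, follows Matoušek [12]. Union bounds over discarded constraints are familiar from Campi and Garatti [7]. The random columns are treated by the sampling and compression arguments of [8] and [9]. The change of variables in Lemma 5 is of the kind used in [3] and [11]. Our main observation is that a column whose reduced cost passes from clearly positive to negative can be treated as independent of both price vectors concerned. Together with a stability theorem for the prices, this gives property (2).

Our bounds count cycles, not the pivots inside them, and the constant $C$ obtained from the proofs is very large. They apply to Aonuma's choice of columns when it is supplemented by ours. We prove nothing about his unmodified rule, and we report no computations.

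Section 2 gives the algorithm and its deterministic properties. Section 3 bounds the number of cycles. Section 4 treats Borgwardt's normal model, where no condition on the initial basis is needed.

## 2. A Two-level Algorithm.

Write the constraints of $[P]$ as $Ax+Ly=b$, with $A$ block diagonal. The $Nn$ columns $a_j$ of $A$ are called *structural*, and $E$ denotes their index set. For a price vector $\pi=(\pi^1,\dots,\pi^N)$, the reduced cost of $j\in E$ is

$$s_j(\pi)=c_j-a_j\cdot\pi .$$

Column $j$ is *attractive* for $\pi$ if $s_j(\pi)<0$.

For $I\subseteq E$, let $P(I)$ be the problem obtained by deleting the columns in $I$. Linking variables are never deleted. The dual of $P(I)$ is

$$\text{Maximize } b\cdot\pi\quad\text{s.t.}\quad s_j(\pi)\ge0\ \ (j\notin I),\qquad L^{\mathsf T}\pi\le f. \tag{2.1}$$

Since $\pi=0$ satisfies (2.1), every feasible $P(I)$ has an optimum. Ties among optimal solutions are broken by minimizing $y$ lexicographically.

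Let $\pi_B$ denote the price vector of a basis $B$ of $(A,L)$. We assume non-degeneracy in the following sense, which holds with probability one in our random models.

> The vector $b$ lies in no proper subspace spanned by columns of $(A,L)$, and $s_j(\pi_B)\ne0$ for every basis $B$ and every structural $j\notin B$.

A feasible $P(I)$ then has a unique optimal basis $B(I)$ under the tie rule, and a unique dual optimum $\pi(I)$. Let $x(I)$ be its structural solution, $z(I)$ its value, and $V(I)\subseteq I$ the set of columns attractive for $\pi(I)$. For $j\in E$,

$$j\in B(I)\iff x_j(I)>0\iff s_j(\pi(I))=0. \tag{2.2}$$

We shall often use the fact that $\pi(I)$ does not depend on the coefficients or costs of the columns in $I$.

**Lemma 1.** Let $P(I)$ be feasible.

(1) If $I'\subseteq E$ contains $V(I)$ and is disjoint from $B(I)$, then $B(I')=B(I)$. In particular, $B(V(I))=B(I)$.

(2) If $j\in E\cap B(I)$ and $P(I\cup\{j\})$ is feasible, then $z(I\cup\{j\})>z(I)$.

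*Proof:* In (1), the basis $B(I)$ remains feasible and satisfies the optimality conditions of $P(I')$. In (2), equality of the values would make $\pi(I)$ the dual optimum of $P(I\cup\{j\})$. The nonbasic column $j$ would then have reduced cost zero, contrary to (2.2). ∎

**Lemma 2.** If $P(I)$ and $P(I')$ are feasible, then

$$z(I)-z(I')\ \ge\ \sum_{j\in E}x_j(I)\,s_j(\pi(I')). \tag{2.3}$$

*Proof:* Let $(x,y)$ solve $P(I)$ and put $\pi'=\pi(I')$. The left side equals

$$c\cdot x+f\cdot y-(Ax+Ly)\cdot\pi'=\sum_jx_js_j(\pi')+(f-L^{\mathsf T}\pi')\cdot y,$$

and the last term is nonnegative. ∎

**Lemma 3.** Let $P(I)$ be feasible and $1\le h\le|V(I)|$. Suppose that $P(J)$ is feasible whenever $|J|\le h$. Then there is a set $U\subseteq I$ with $|U|=h$ and $V(U)=U$.

*Proof:* Consider the sets $U_0\subseteq I$ with $V(U_0)=U_0$ and $|U_0|<h$. The empty set is one of them. Choose one with the largest value $z(U_0)$.

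Since $|V(I)|\ge h$, we have $B(U_0)\neq B(I)$. By Lemma 1(1), $B(U_0)$ contains some $j\in I$. Put $U=V(U_0\cup\{j\})\subseteq U_0\cup\{j\}$. Lemma 1 gives $V(U)=U$ and $z(U)>z(U_0)$. The choice of $U_0$ forces $|U|=h$. ∎

The *coupling problem* for a working set $W\subseteq E$ is $P(E\setminus W)$. For an integer $1\le k\le n-m$, the procedure is as follows.

**Algorithm.**

*Step 0.* Choose $y^{(0)}\ge0$ for which the $N$ subproblems obtained by fixing $y=y^{(0)}$ are feasible. Solve them separately, and let $W$ be the union of their optimal bases.

*Step 1.* Solve the coupling problem for $W$. Let $B$ be its optimal basis and $\pi$ its price vector.

*Step 2.* Each stage computes its reduced costs from $\pi^i$. If no column is attractive, stop. The basis $B$ is optimal for $[P]$.

*Step 3.* Each stage submits

 (a) its columns in $B$;

 (b) its $k$ nonbasic columns of smallest reduced cost, whether these are negative or not;

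 (c) $k$ columns drawn independently and uniformly from its $n$ columns.

Replace $W$ by the set of submitted columns and go to Step 1.

**Notes:**

1) Step 0 may be replaced by any choice of $W$ for which the coupling problem is feasible. We call such a set an *initial set*. Its *gap* $\Delta$ is the value of the first coupling problem minus the optimal value of $[P]$.

2) The stages may submit any further columns, provided that these are chosen before the draws in (c). They may, for instance, re-optimize their subproblems or solve the direction-finding problems of [2]. All the proofs below remain valid.

3) Every new working set contains the old basis and an attractive column. The value thus decreases strictly, and the algorithm is finite.

## 3. Number of Cycles Required for Optimality.

Fix $N$, a constant $\Lambda$ and $0<\delta\le1$, and put $k=\lceil\delta m\rceil$. The matrix $L$ and the vector $f\ge0$ are deterministic and are restricted only by (1.2). The data $A,c,b$ are independent and satisfy the following assumptions.

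**(A1)** The entries of all the matrices $\sqrt m\,A^i$ are independent copies of a fixed symmetric variable $\xi$ of variance one, with $\mathbb E e^{t\xi}\le e^{\kappa^2t^2/2}$ for all real $t$.

**(A2)** The costs $c_j$ are independent with a fixed density on $[0,\infty)$ that is bounded, continuous and positive.

**(A3)** $b=\bar b+g$, where $\bar b$ is deterministic, $\|\bar b\|\le\Lambda\sqrt m$, and $g$ is standard normal.

**(A4)** $\Lambda_0m\le n\le\Lambda m$, where $\Lambda_0\geq2$ is a sufficiently large constant depending only on $\kappa$. If $\xi$ is normal, any constant $\Lambda_0>2$ is allowed.

For example, $\xi$ may be a random sign and the costs may be exponential.

Norms are Euclidean or operator norms. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. Constants depend only on $N,\Lambda_0,\Lambda,\delta$ and the two fixed distributions, and $m$ is sufficiently large in terms of these. *With high probability* means with probability at least $1-Cm\exp(-\gamma m^{1/20})$.

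We use the following standard facts; see [14] and, for the last, [10].

* Let $G$ be an $m\times\nu$ matrix with $m\le\nu\le Cm$ and independent entries distributed as $\xi/\sqrt m$. With probability at least $1-e^{-\gamma m}$, we have $\|G\|\le C$, and $\|Gv\|\ge\|v\|/2$ for all $v$ with at most $\gamma m$ nonzero entries.
* For $n$ independent identically distributed points of $\mathbb R^m$, with probability at least $1-2e^{-2t^2n}$, the empirical frequency of every halfspace is within $C_*\sqrt{m/n}+t$ of its probability. Here $C_*$ is absolute.
* (Gordon's inequality.) If $G$ above has normal entries, then with probability at least $1-e^{-t^2m/2}$ the positive part of $G^{\mathsf T}u$ satisfies, for all $u$,
$$\|(G^{\mathsf T}u)^+\|\ge\bigl(\sqrt{\nu/(2m)}-1-t-o(1)\bigr)\|u\|.$$

Let $a$ be a random column of a stage and let $u\in\mathbb R^m$ be fixed. By (A1), $a\cdot u$ is symmetric with variance $\|u\|^2/m$, and

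$$\Pr(a\cdot u\ge t)\le\exp\Bigl(-\frac{t^2m}{2\kappa^2\|u\|^2}\Bigr)\qquad(t>0). \tag{3.1}$$

Its fourth moment is therefore bounded by a multiple of its squared variance. The Paley–Zygmund inequality gives a constant $p_0>0$, depending only on $\kappa$, such that

$$\Pr\Bigl(a\cdot u\ge\frac{\|u\|}{2\sqrt m}\Bigr)\ge p_0. \tag{3.2}$$

**Lemma 4.** There is a constant $\alpha>0$ such that the following hold with probability at least $1-e^{-\gamma m}$.

(1) $\|A\|\le C$ and $\|g\|\le C\sqrt m$.

(2) If at most $\alpha m$ columns of stage $i$ are attractive for $\pi$, then $\|\pi^i\|\le C\sqrt m$.

(3) If $|I|\le\alpha m$, then $P(I)$ is feasible and $\|\pi(I)\|,\|x(I)\|\le C\sqrt m$.

*Proof:* Part (1) is standard.

For (2), apply (3.2) and the bound for halfspaces with $\Lambda_0$ large. For every $\pi$, at least $p_0n/2$ columns of stage $i$ then satisfy $a_j\cdot\pi\ge\|\pi^i\|/(2\sqrt m)$. For a large constant $\bar c$, Hoeffding's inequality shows that at most $p_0n/4$ costs of the stage exceed $\bar c$. If $\alpha\le p_0/4$, one of the former columns is not attractive and has cost at most $\bar c$. Hence $\|\pi^i\|\le2\bar c\sqrt m$.

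For normal $\xi$ and any $\Lambda_0>2$, apply Gordon's inequality instead to every set of $n-\lceil2\alpha m\rceil$ columns of the stage. Choose first $t$ and then $\alpha$ so small that the factor in that inequality is at least $\gamma$ and the union bound over these sets succeeds. Choose $\bar c$ so that at most $\alpha m$ costs exceed it. One of the sets then has $a_j\cdot\pi\le c_j\le\bar c$ throughout, and so $\gamma\|\pi^i\|\le\bar c\sqrt n$.

For (3), the region (2.1) is nonempty and is bounded by (2). Thus $P(I)$ is feasible, $\|\pi(I)\|\le C\sqrt m$, and $x=x(I)$ satisfies $c\cdot x\le b\cdot\pi(I)\le Cm$. Adding the constraints of the stages and using (1.2), we obtain

$$Gx=\sum_ib^i,\qquad G=(A^1,\dots,A^N).$$

Decrease $\alpha$ so that the lower bound on $\|Gv\|$ applies to vectors with $2\alpha m$ nonzero entries. For a small constant $\tau>0$, at most $\alpha m$ costs are below $\tau$. The other components of $x$ sum to at most $Cm/\tau$, so at most $\alpha m$ of them exceed $C/(\alpha\tau)$.

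Let $S$ consist of these two exceptional sets. Outside $S$ the components are bounded and have sum $O(m)$, whence $\|x_{E\setminus S}\|\le C\sqrt m$. Finally,

$$\|x_S\|\le2\Bigl\|\sum_ib^i\Bigr\|+2\|G\|\,\|x_{E\setminus S}\|\le C\sqrt m.\qquad∎$$

Call a structural column *$\sigma$-small for $I$* if $0<s_j(\pi(I))\le\sigma$ or $0<x_j(I)\le\sigma$.

**Lemma 5.** Fix $I\subseteq E$, an integer $1\le p\le m$ and $\sigma>0$. The probability that Lemma 4(1) holds, $P(I)$ is feasible, and at least $2p$ columns are $\sigma$-small for $I$ is at most

$$\bigl(C\sigma(m/p)^{3/2}\bigr)^p.$$

*Proof:* Some set $J$ of $p$ columns is small in the same one of the two senses. There are at most $(Cm/p)^p$ choices of $J$, and we fix one.

Suppose that $0<s_j(\pi(I))\le\sigma$ on $J$. Lemma 1(1) gives $\pi(I)=\pi(I\cup J)$, and the latter vector is independent of the costs of $J$. By (A2), this case has probability at most $(C\sigma)^p$.

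For the other case, condition on $A$ and $c$ with $\|A\|\le C$, and put $t=\sqrt{p/m}$. We may assume $\sigma\le t$, since otherwise the asserted bound exceeds one. Consider a basis $B\supseteq J$ of $P(I)$ whose reduced costs pass the optimality test, including the tie rule. This test does not involve $b$. We have $B(I)=B$ exactly when $w=B^{-1}b>0$, and the density of $w$ is proportional to $\exp(-\|Bw-\bar b\|^2/2)$.

On the set

$$w>0,\qquad w_j\le\sigma\ \ (j\in J),\qquad\|Bw-\bar b\|\le C\sqrt m,$$

multiply the coordinates in $J$ by $t/\sigma$. This map preserves positivity and has Jacobian $(t/\sigma)^p$. It moves $Bw$ by at most $\|A\|t\sqrt p\le Cp/\sqrt m$, so it changes the density by a factor of at most $e^{Cp}$. The displayed set therefore has probability at most

$$(C\sigma/t)^p\,\Pr(B(I)=B\mid A,c).$$

Summing over $B$, and then over $J$ in both cases, proves the lemma. ∎

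Taking $p=\lfloor\eta m/2\rfloor$ and a union bound over all $2^{Nn}$ sets $I$ gives the next statement.

**Corollary 1.** For every constant $0<\eta\le1$ there is a constant $\sigma>0$ such that, with probability at least $1-e^{-\gamma m}$, every feasible $P(I)$ has fewer than $\eta m$ columns that are $\sigma$-small.

For fixed prices $\pi,\pi'$ and a fresh random column of stage $i$, with a fresh cost and reduced cost $s$, put

$$q_i(\pi,\pi')=\Pr\bigl(s(\pi)>0>s(\pi')\bigr).$$

**Lemma 6.** If $\|\pi\|,\|\pi'\|\le C\sqrt m$, then

$$q_i(\pi,\pi')+q_i(\pi',\pi)\ge\gamma\,\|\pi^i-\pi'^{\,i}\|/\sqrt m.$$

*Proof:* Put $X=a\cdot\pi^i$, $X'=a\cdot\pi'^{\,i}$ and $\rho=\|\pi^i-\pi'^{\,i}\|/\sqrt m$. The left side is the probability that the cost lies strictly between $X$ and $X'$.

By (3.2) and Chebyshev's inequality, there is a constant $R$ such that

$$|X-X'|\ge\rho/2,\qquad|X|,|X'|\le R$$

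holds with probability at least $p_0$. This event is invariant under $a\mapsto-a$. For at least one of $a$ and $-a$, the interval between $X$ and $X'$ meets $[0,R]$ in length at least $\rho/4$. The cost density is bounded below on $[0,R]$, and the claim follows. ∎

We can now show that deleting few columns moves the prices only slightly, even if those columns are chosen after the data have been seen.

**Theorem 1.** Under (A1)–(A4) there is a constant $\varepsilon_0>0$ for which the following holds with high probability. For every integer $1\le h\le\varepsilon_0m$ and all $I,I'\subseteq E$ of size at most $h$,

$$\|\pi(I)-\pi(I')\|\le(h/m)^{1/20}\sqrt m. \tag{3.3}$$

*Proof:* Take $\varepsilon_0\le\alpha$. All failure events below are intersected with the event of Lemma 4. It suffices to treat one $h$ and then sum over $h$. Put

$$\varepsilon=h/m,\qquad p=\lceil\varepsilon^{1/16}m\rceil,\qquad\sigma=\varepsilon^{3/16}.$$

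Then $h\le p\le2\varepsilon^{1/16}m$, and there are at most $(C/\varepsilon)^h$ sets of size at most $h$. Comparisons between powers of $\varepsilon$ hold once $\varepsilon_0$ is small enough.

*(i) Two uniform estimates.* Fix $I$ with $|I|\le h$, and condition on all data outside $I$, with $\|\pi(I)\|\le C\sqrt m$. The variables $a_j\cdot\pi(I)$, $j\in I$, are independent. By (3.1), each satisfies $\mathbb E\exp(\gamma(a_j\cdot\pi(I))^2)\le2$. Hence

$$\sum_{j\in I}(a_j\cdot\pi(I))^2\le\varepsilon^{15/16}m \tag{3.4}$$

fails with probability at most $2^h\exp(-\gamma h\varepsilon^{-1/16})$. Since $h\varepsilon^{-1/16}\ge m^{1/16}$, the sum of these probabilities over $I$ is at most $\exp(-\gamma m^{1/16})$.

By Lemma 5, every $I$ with $|I|\le h$ also has fewer than $2p$ columns that are $\sigma$-small, except with probability

$$(C/\varepsilon)^h(C\varepsilon^{3/32})^p\le e^{-p}.$$

*(ii) The bases differ in few structural columns.* Write $x,\pi$ and $x',\pi'$ for the solutions belonging to $I$ and $I'$. Adding (2.3) to its counterpart with $I$ and $I'$ exchanged gives

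$$\sum_jx_js_j(\pi')+\sum_jx'_js_j(\pi)\le0.$$

A negative term of the first sum has $j\in I'$ and $|s_j(\pi')|\le|a_j\cdot\pi'|$. The second sum is similar. By (3.4), Lemma 4(3) and the Cauchy–Schwarz inequality, the negative terms have total absolute value at most

$$C\varepsilon^{15/32}m<\varepsilon^{14/32}m\le p\sigma^2.$$

Thus fewer than $p$ columns have both $x_j>\sigma$ and $s_j(\pi')>\sigma$.

A structural column of $B(I)\setminus B(I')$ has $x_j>0$ and $s_j(\pi')\ne0$. Unless it is one of the columns just counted, it belongs to $I'$ or is $\sigma$-small for $I$ or $I'$. Consequently,

$$|E\cap(B(I)\setminus B(I'))|\le6p, \tag{3.5}$$

and the same holds with $I$ and $I'$ exchanged.

*(iii) A fresh column rarely distinguishes the prices.* We claim that, for all these pairs and all stages,

$$q_i(\pi(I),\pi(I'))\le\varepsilon^{1/18}. \tag{3.6}$$

Fix $i,I,I'$, a set $J\subseteq E$ of size at most $6p$, and a possible value $B$ of $B(I)$. Let $\hat\pi$ be the dual optimum of the coupling problem with working set $((E\cap B)\setminus I')\cup J$, if that problem is feasible.

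Condition on $b$, on the columns and costs in $B\cup I\cup I'\cup J$, and on $B(I)=B$. This fixes $\pi_B$ and $\hat\pi$. The only restriction placed on each remaining column is $s_j(\pi_B)>0$. These columns are therefore conditionally independent, and each one in stage $i$ is attractive for $\hat\pi$ with conditional probability at least $q_i(\pi_B,\hat\pi)$.

A basis has at most $m$ structural columns in one stage, so at least $n-m-8p\ge m/2$ columns remain there. Hence the conditional probability that

$$q_i(\pi_B,\hat\pi)>\varepsilon^{1/18}\quad\text{and no remaining column is attractive for }\hat\pi \tag{3.7}$$

is at most $\exp(-\varepsilon^{1/18}m/2)$. The events $B(I)=B$ are disjoint, so no union bound over $B$ is needed. Summing over $i,I,I',J$, we find that (3.7) occurs with probability at most

$$N(C/\varepsilon)^{8p}\exp(-\varepsilon^{1/18}m/2)\le e^{-p}.$$

Now take $J=E\cap(B(I')\setminus B(I))$, which is admissible by (3.5). Lemma 1(1) gives $\hat\pi=\pi(I')$, whose attractive columns all lie in $I'$. Since (3.7) does not occur, (3.6) follows.

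Finally, apply (3.6) in both directions and use Lemma 6:

$$\|\pi(I)-\pi(I')\|\le C\varepsilon^{1/18}\sqrt m\le\varepsilon^{1/20}\sqrt m.\qquad∎$$

The next theorem gives the superlinear convergence. It uses only parts (a) and (b) of Step 3.

**Theorem 2.** Under (A1)–(A4), if $\varepsilon_0$ is small enough, the following holds with high probability, simultaneously for all runs of the algorithm. If a cycle ends with $h$ attractive columns, where $1\le h\le\varepsilon_0m$, then the next cycle ends with fewer than $h(h/m)^{1/20}$ attractive columns.

*Proof:* Let $\theta$ be the constant $\sigma$ of Corollary 1 for $\eta=\delta/2$, and take $\varepsilon_0\le\delta/2$. Put

$$\varepsilon=h/m,\qquad h'=\lceil h\varepsilon^{1/20}\rceil\le h.$$

Fix disjoint sets $V,U\subseteq E$ of sizes $h$ and $h'$. Consider the event that $v=\pi(U)-\pi(V\cup U)$ is defined and satisfies

$$\|v\|\le\varepsilon^{1/20}\sqrt m,\qquad a_j\cdot v>\theta\quad\text{for every }j\in U. \tag{3.8}$$

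The vector $v$ is independent of all columns in $U$. By (3.1), the probability of (3.8) is at most

$$\exp\Bigl(-\frac{h'\theta^2}{2\kappa^2\varepsilon^{1/10}}\Bigr)\le\exp(-\gamma h\varepsilon^{-1/20}).$$

There are at most $(C/\varepsilon)^{2h}$ pairs $(V,U)$, and $h\varepsilon^{-1/20}\ge m^{1/20}$. For small $\varepsilon_0$, it follows that with high probability (3.8) holds for no $h,V,U$. Assume this, together with the conclusions of Lemma 4, Corollary 1 and Theorem 1.

Suppose that a cycle ends with a set $V$ of $h$ attractive columns. By Lemma 1(1), its price vector is $\pi(V)$. Fewer than $h+\delta m/2\le k$ nonbasic columns have reduced cost at most $\theta$. The next working set $W$ contains all of them, so

$$s_j(\pi(V))>\theta\qquad(j\in E\setminus W). \tag{3.9}$$

Suppose that the next cycle ends with at least $h'$ attractive columns. Lemma 3 gives $U\subseteq E\setminus W$ with $|U|=h'$ and $V(U)=U$. By (3.9) and Lemma 1(1), $U$ is disjoint from $V$ and $\pi(V\cup U)=\pi(V)$. For each $j\in U$,

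$$a_j\cdot(\pi(U)-\pi(V))=s_j(\pi(V))-s_j(\pi(U))>\theta.$$

Theorem 1 supplies the norm bound in (3.8), and we have a contradiction. The new number of attractive columns is therefore at most $h'-1<h\varepsilon^{1/20}$. ∎

From now on, $\varepsilon_0\le1/e$ is fixed so that Theorems 1 and 2 hold. The random columns of Step 3(c) bring the algorithm into the range of Theorem 2.

**Theorem 3.** Under (A1)–(A4), the data have the following property with high probability. From every initial set, with gap $\Delta$, one of the first $C(1+\Delta/m)$ cycles ends with at most $\varepsilon_0m$ attractive columns, except with probability $e^{-\gamma m}$ over the draws.

*Proof:* Choose a constant $0<\eta\le\delta/2$ such that

$$\eta\ln(eN/\eta)\le\frac{\varepsilon_0\delta}{4N\Lambda}.$$

Call a cycle after the first *unlucky* if at most $\eta m$ structural columns enter the basis, and yet more than $\varepsilon_0m$ columns are attractive at its end.

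Condition on the data, the past, and the set $W_0$ of columns submitted before the $Nk$ draws. For a set $D$ of positions among these draws, let $\pi_D$ be the price vector of the coupling problem for $W_0$ together with the columns drawn in those positions. In an unlucky cycle, Lemma 1(1) shows that the new price vector equals $\pi_D$ for some $|D|\le\eta m$. No drawn column is attractive for it.

Fix $D$ and the draws in $D$. If $\pi_D$ has more than $\varepsilon_0m$ attractive columns, these form a fraction at least $\varepsilon_0/(N\Lambda)$ of some stage. At least $k/2$ independent draws remain in that stage, and all must miss them. The conditional probability of an unlucky cycle is thus at most

$$\Bigl(\frac{eN}{\eta}\Bigr)^{\eta m}\exp\Bigl(-\frac{\varepsilon_0k}{2N\Lambda}\Bigr)\le e^{-\gamma m}. \tag{3.10}$$

Let $\sigma$ be given by Corollary 1 with $\eta/8$ in place of $\eta$. Suppose that $\lambda$ structural columns leave the basis in a cycle. Apply (2.3) to the old and new coupling problems. All its terms are nonnegative, because the new working set contains the old basis. Each leaving column has a positive old value and a positive new reduced cost. With at most $\eta m/4$ exceptions, both exceed $\sigma$. The objective therefore decreases by at least

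$$\sigma^2(\lambda-\eta m/4). \tag{3.11}$$

Put $T=\lfloor2(N+\Delta/(\sigma^2m))/\eta\rfloor+1$. By (3.10) and Markov's inequality, at most $T/4$ of the cycles $2,\dots,T+1$ are unlucky, except with probability $4e^{-\gamma m}$.

Suppose that all these cycles end with more than $\varepsilon_0m$ attractive columns. Then structural columns enter at least $3T\eta m/4$ times. Since a basis has $Nm$ columns, structural columns leave at least $3T\eta m/4-Nm$ times. Summing (3.11) gives

$$\Delta\ge\sigma^2(T\eta m/2-Nm),$$

contrary to the choice of $T$. ∎

**Theorem 4.** Assume (A1)–(A4), let $k=\lceil\delta m\rceil$, and let $m$ be sufficiently large. With probability at least $1-\exp(-m^{1/25})$, the data have the following property. From every initial set, with gap $\Delta$, the algorithm finds an exact optimum of $[P]$ in at most

$$C\Bigl(1+\frac{\Delta}{m}\Bigr)+21\ln\ln m \tag{3.12}$$

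cycles, except with probability $e^{-\gamma m}$ over its draws.

*Proof:* After the cycles counted in Theorem 3, there are at most $m/e$ attractive columns and Theorem 2 applies. After $t\ge1$ further cycles, either the algorithm has stopped or their number is less than

$$m\exp\bigl(-(21/20)^t\bigr).$$

This is at most one for $t=\lceil21\ln\ln m\rceil$, so no attractive column remains. The exceptional data have probability at most $Cm\exp(-\gamma m^{1/20})\le\exp(-m^{1/25})$. ∎

**Corollary 2.** Under the same assumptions, let $y^{(0)}\ge0$ satisfy $\|Ly^{(0)}\|\le\Lambda\sqrt m$ and $f\cdot y^{(0)}\le\Lambda m$. In particular, $y^{(0)}=0$ is allowed. With the probabilities of Theorem 4, Step 0 is feasible and the algorithm stops within $C+21\ln\ln m$ cycles.

*Proof:* By Lemma 4(2), the dual region of each subproblem contains zero and lies in a ball of radius $C\sqrt m$. Each subproblem is therefore feasible, with value at most $C\sqrt m\,\|b^i-L^iy^{(0)}\|\le Cm$. The optimal value of $[P]$ is nonnegative, so $\Delta\le Cm$. ∎

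## 4. An Arbitrary Initial Basis in the Normal Model.

We finally consider one stage with no linking variables and unit costs:

$$\text{Minimize }\sum_{j=1}^nx_j\quad\text{s.t.}\quad Ax=b,\quad x\ge0. \tag{4.1}$$

Let the entries of $\sqrt m\,A$ and $b$ be independent standard normal variables. The dual problem maximizes $b\cdot\pi$ subject to $a_j\cdot\pi\le1$. Up to scaling, this is the normal case of Borgwardt's model [6].

**Theorem 5.** Fix $2<\Lambda_0\le\Lambda$ and $0<\delta\le1$. Let $\Lambda_0m\le n\le\Lambda m$, let $k=\lceil\delta m\rceil$, and let $m$ be sufficiently large. With probability at least $1-\exp(-m^{1/25})$, problem (4.1) is feasible and has the following property. From every feasible basis, the algorithm reaches the optimum in at most $C+21\ln\ln m$ cycles, except with probability $e^{-\gamma m}$ over its draws.

*Proof:* We first check that Section 3 applies to unit costs. Assumption (A2) was used only for non-degeneracy and in Lemmas 4, 5 and 6.

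Non-degeneracy now follows from the normal distribution of the columns and of $b$. In Lemma 4 we can take $\bar c=\tau=1$. In Lemma 5 we use the independence of the columns in $J$ and the bound

$$\Pr(|1-a\cdot\pi|\le\sigma)\le C\sigma.$$

This is uniform in $\pi$, since all centered normal densities are uniformly bounded on $[1/2,3/2]$.

Lemma 6 was applied only to prices of bases. Such a vector has $a_j\cdot\pi=1$ on $m$ columns, so $\sqrt m\le\|A\|\,\|\pi\|$. We may thus assume that $r=\|\pi\|/\sqrt m$ lies between two positive constants. With $X,X',\rho$ as in that lemma, write

$$X=rg_1,\qquad X'-X=\rho(g_1\cos\phi+g_2\sin\phi),$$

where $g_1,g_2$ are independent standard normal variables. Changing the sign of $g_2$ if necessary, assume $\cos\phi\sin\phi\ge0$.

When $1/2\le X\le3/2$ and $g_2\ge1$, the difference $X'-X$ has a fixed sign and absolute value at least $\gamma\rho$. Since $\rho\le C$, we may take $\gamma\rho\le1/2$. If $X$ is also within $\gamma\rho$ of $1$ on the appropriate side, then $1$ lies between $X$ and $X'$. This has probability at least a constant times $\rho$. Lemma 6, and hence Theorem 4, remain valid.

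It now suffices to show that the second coupling problem has value at most $Cm$, whatever the initial basis is. Take $\eta$ from the proof of Theorem 3 and put $p=\lceil\eta m/4\rceil$.

For a fixed set $B$ of $m$ columns, the direction of $w=B^{-1}b$ is uniform on the sphere, because right multiplication by an orthogonal matrix preserves the law of $B$. For $p\le m-2$, the joint density of $p$ coordinates of a uniform point on the sphere of radius $\sqrt m$ is at most

$$\frac{\Gamma(m/2)}{\Gamma((m-p)/2)\,\Gamma(1/2)^p\,m^{p/2}}\le2^{-p}.$$

Thus $p$ specified coordinates all satisfy $|w_j|\le\sigma\|w\|/\sqrt m$ with probability at most $\sigma^p$.

Given $B$, the nonbasic reduced costs are independent normal variables with standard deviation $\|\pi_B\|/\sqrt m$. Hence $p$ specified ones all satisfy $|s_j(\pi_B)|\le\sigma\|\pi_B\|/\sqrt m$ with probability at most $\sigma^p$.

There are at most $4^n$ choices of a basis and a set of $p$ columns. For a small constant $\sigma$, except with probability $e^{-m}$, every basis therefore has fewer than $\eta m/4$ columns of each kind.

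Let $x$ be the initial basic solution and $z_1$ its value. Let $\pi$ and $z_2$ be the prices and value of the second coupling problem. By (3.10), we may assume that the second cycle is not unlucky. If it ends with at most $\varepsilon_0m$ attractive columns, Lemma 4(2) gives $\|\pi\|\le C\sqrt m$.

Otherwise more than $\eta m$ columns enter, and equally many leave. At least $\eta m/2$ of the leaving columns satisfy both $x_j>\sigma\|x\|/\sqrt m$ and $s_j(\pi)>\sigma\|\pi\|/\sqrt m$. By (2.3),

$$\sqrt m\,\|x\|\ \ge\ z_1\ \ge\ z_1-z_2\ \ge\ \frac{\eta\sigma^2}{2}\,\|x\|\,\|\pi\|.$$

Again $\|\pi\|\le C\sqrt m$. In both cases $z_2=b\cdot\pi\le Cm$. Theorem 4, applied with the second working set as initial set, completes the proof. ∎
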